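# Narrow Gridworlds Are P-Complete: The Limits of Patching in Metric MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A divide-and-conquer algorithm for a Markov Decision Process (MDP) in the plane stores, for each square, a good policy for every assignment of values to the square's few *portals*. We ask whether this can be done exactly. With deterministic transitions, $n$ states and $k$ portals need only $(n+k)^{O(k)}$ policies. We show that this fails for stochastic transitions, even in a gridworld where every move is one step north or east, all randomness comes from fair coins, and no two transitions cross. A square with $k$ portals and $2^{O(k\log k)}$ states can need $2^{2^{\Omega(k)}}$ policies. Moreover, for every $\eta>0$, finding an optimal first move is P-complete on strips of width $O(\log^{1+\eta}n)$. The same instances work for all discount factors.

These gridworlds have no gadget that lets two signals cross, and their Boolean counterpart can be solved fast in parallel. Our proof instead superposes the signals with totally positive matrices and reuses space through a weighted form of reversible pebbling.

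## 1 Introduction

In a metric MDP the states are points and a move costs the distance travelled. The authors of [1] propose to solve such problems with the geometric dissections of Arora [2]. Paths may leave a square only through one of $O(\log n/\epsilon)$ portals. Their *patching procedure* builds a table of policies for each square, indexed by rounded portal values, and combines the tables bottom-up. They treat deterministic transitions and sketch an extension to stochastic transitions of short range.

The procedure approximates twice: it diverts paths through portals, and it rounds the portal values. Suppose that the first approximation is unnecessary, because the agent moves in a corridor so narrow that every square already has few exits. Can the second be removed as well? That is, do a few policies serve for all portal values, and can a shallow recursion over the squares find an exactly optimal action?

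There are reasons to expect so. General MDPs are P-complete, which means that they have no algorithm in NC (polylogarithmic time on polynomially many processors) unless P = NC [3]. But the proof simulates a monotone circuit whose wires cross freely, and transitions between neighbouring grid points never cross. Monotone gates cannot build a crossover [4], and planar monotone circuits can be evaluated in NC [5, 6]. Deterministic MDPs are in NC too [3].

In this paper we answer both questions in the negative, the second under a standard complexity assumption. Our instances are Galton boards in which the agent may steer at some of the pins. On boards with $n$ states and width $O(\log^{1+\eta}n)$, choosing the first move is P-complete (Theorem 1), and an exact table can need $2^{n^{\Omega(1)}}$ policies (Theorem 2). Under quasi-polynomial reductions the hardness persists at width $O(\log n/\log\log n)$, which is below the portal count of [1]. To our knowledge, P-completeness was not previously known for planar MDPs of any width.

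The method is as follows. Transitions that do not cross can apply any totally positive stochastic matrix to a row of values. Small perturbations of such a matrix are again totally positive, and this freedom lets us read and write individual components of a superposition. Each nonlinear step also leaves a residue that cannot be subtracted, since the agent only maximizes. We therefore repeat computations with positive weights chosen to make the residues of many steps parallel. They then occupy few dimensions, and later steps can ignore them.

## 2 Boards and Interface Tables

A *board of width $w$* is a metric MDP whose states are finitely many lattice points $(X,Y)$ with $X,Y\ge0$ and $|X-Y|\le w$, including the origin. Each state is of one of four kinds:

- A *goal* keeps the agent in place, at cost 0.
- A *forced state* moves the agent one step in a fixed direction, north or east.
- A *coin* moves the agent north or east, with probability $1/2$ each.
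- A *choice state* lets the agent choose between north and east.

Every step costs 1, and the agent minimizes the expected total cost with discount factor $\gamma\in(0,1]$. *Layer* $\tau$ consists of the states with $X+Y=\tau$. If $\tau$ is read as time, a board is a finite-horizon control problem for a $\pm1$ walk on an interval. Only $O(w)$ transitions cross the boundary of any axis-parallel square.

In this section we record what patching can achieve and reduce our task to computing nested absolute values on a board. Section 3 computes one absolute value, Section 4 chains many of them in small width, and Section 5 derives the two theorems.

### 2.1 Interface Tables

The *portals* of a square are the outside states that can be entered from it in one step. Unlike [1], we do not require them to be evenly spaced. An *interface* gives each portal a real value, which is treated as a terminal cost. An *exact table* is a set of policies for the square that contains an optimal policy for every interface.

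**Proposition 1.** *In a deterministic metric MDP with $\gamma<1$, a square with $n$ states and $k\ge 1$ portals has an exact table of size $(n+k)^{O(k)}$.*

*Proof.* An optimal stationary policy either leaves the square within $n$ steps or never leaves it. The optimal value of an action is therefore the minimum of at most $(n+1)k+1$ affine functions of the interface: one for each portal and exit time, and one for staying inside. There are at most $n(n+k)$ distinct actions. The signs of the pairwise differences of all these functions determine an optimal policy. They are the sign patterns of polynomially many hyperplanes in $\mathbb R^k$, so there are $(n+k)^{O(k)}$ of them. □

On boards, *approximate* patching also works. Values lie in $[0,n]$, and the Bellman map from one layer to the preceding one is nonexpansive in the maximum norm. Round each such map down to multiples of $\epsilon/n$, tabulate it, and compose the tables along a balanced tree. This gives the value of the origin within $\epsilon$, in time polynomial in $w\log(n/\epsilon)$ on $(n/\epsilon)^{O(w)}$ processors.

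### 2.2 List Programs

A *list program* transforms a list of at least two reals by a sequence of steps. A step either deletes an entry, or inserts between two adjacent entries $x,y$ one of
$$x,\qquad y,\qquad (x+y)/2,\qquad \max(x,y).$$

**Lemma 1.** *Suppose that a list program starts from a list of zeros and ones, never holds more than $w$ entries, and ends with $(p_1,p_2)$. Then there is a board of width $w$, with one layer per list and two further layers, in which the following holds for every $\gamma$. The unique optimal action at the origin is east if $p_2>p_1$, and north if $p_2<p_1$.*

*Proof.* Place the lists in reverse order on layers $1,\dots,H$. A list of length $r$ occupies the points with $X-Y=-(r-1),-(r-3),\dots,r-1$. These are lattice points with $X,Y\ge0$, because $r=2$ on layer 1 and $r$ changes by one in each step.

After a deletion, new entry $i$ has old entry $i$ to its north and old entry $i+1$ to its east, and it equals one of them. After an insertion, its neighbours are old entries $i-1$ and $i$, where these exist, and it equals one of them, their average or their maximum. Make it a forced state, a coin or a choice state accordingly. The origin is a choice state. On layer $H$, an entry 1 is a goal, and an entry 0 is forced east to a goal on layer $H+1$.

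From layer $\tau\le H$, a policy that stops on layer $H$ with probability $p$ costs
$$\sum_{i<H-\tau}\gamma^i+\gamma^{H-\tau}(1-p).$$
So the agent maximizes $p$, and by backward induction the list entries are the maximal probabilities. □

It is convenient to work with two larger operations on vectors $v\in\mathbb R^{2h}$:

- A *mix* replaces one entry $v_i$ by $(1-p)v_i+p\,v_{i\pm1}$, where $0<p<1$.
- A *switch* replaces each of $v_h$ and $v_{h+1}$ by its average with $\max(v_h,v_{h+1})$.

A *network* is a sequence of mixes and switches. The *gap* of $v$ is $v_{h+1}-v_h$.

A list program performs a switch by inserting the maximum, replacing each of its neighbours by an average, and deleting the maximum. This uses one choice state, whose optimal action is given by the sign of the gap.

A mix is approximated by bisection. Insert a copy of $v_{i\pm1}$ next to $v_i$. Then, $\beta$ times, insert the average of this pair and delete one of the old ends, following the binary digits of $p$. Finally delete the end nearer to $v_{i\pm1}$. The result is the mix with $p$ rounded down to $\beta$ bits. In the same way, any vector in $[0,1]^{2h}$ can be produced within $2^{-\beta}$ from the list $(0,1,0,1,\dots)$ of length $4h$.

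All operations are nonexpansive and preserve $[0,1]^{2h}$. Hence a network of $K$ operations, with its input in $[0,1]^{2h}$, is simulated by $O((K+h)\beta)$ steps on at most $4h+1$ entries, and throughout the simulation
$$\text{error in each entry}\ \le\ (K+1)2^{-\beta}.\tag{1}$$

### 2.3 Folding

*Folding at $c$* is the map $x\mapsto|x-c|$. Given $f_0$ and $c_1,\dots,c_T$, put
$$f_j=|f_{j-1}-c_j|\qquad(1\le j\le T).\tag{2}$$
Evaluating a topologically ordered circuit of two-input NOR gates is P-complete [8]. We encode such a circuit in the digits of a single number.

**Lemma 2.** *From a circuit of $G$ NOR gates and its input, one can compute in NC integers $f_0\ge0$ and $c_1,\dots,c_{6G}$, of $O(G)$ bits each, such that $f_{6G}$ is twice the output bit.*

*Proof.* Add a wire from the output to a dummy gate $G+1$, and let $W_g=2\cdot16^{G+1-g}$. We handle gates $1,\dots,G$ in order and maintain the following invariant. Before gate $g$ is handled, the current number is $\sum_{i\ge g}s_iW_i$. Here $s_i\in\{0,1,2\}$ counts the wires into gate $i$, omitting those that come from a false input or from a false gate already handled. The case $g=1$ defines $f_0$.

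Write the current number as $sW+y$, with $s=s_g$, $W=W_g$ and $0\le y<W/4$. Gate $g$ is false exactly when $s\ge1$. Let $a$ be the sum of $W_i$ over the wires from $g$ to later gates $i$. These wires are still counted, so $a\le y$. Fold at $W/4$, then at $(W+a)/2$, then at $W/4+a/2$. The successive results are
$$\begin{array}{llll}
s=0:&\ W/4-y,&\ W/4+a/2+y,&\ y;\\
s\ge1:&\ (s-\tfrac14)W+y,&\ (s-\tfrac34)W+y-a/2,&\ (s-1)W+y-a.
\end{array}$$
The same three folds with $a=0$ then remove the leading digit, which is now 0 or 1. This restores the invariant. At the end the number is $2s_{G+1}$. □

If transitions may cross, folding is easy: replacing a pair by its average and its maximum turns their difference $x$ into $|x|/2$. No list program can do this to a two-entry list.

To see why, subtract two runs of the same program entry by entry. The difference at an inserted entry lies between the differences at its neighbours, so a nondecreasing list of differences stays nondecreasing. The runs with $x=0$ and $x=-1$ now rule out the fold. The inputs $(0,1)$ and $(1,0)$ likewise rule out a program that exchanges two entries.

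## 3 Folding Without Crossing

Let $h\ge2$. Let $S\subset\mathbb R^{2h}$ be the $h$-dimensional space of *symmetric* vectors, those unchanged by reversing the coordinates. A *functional* is a symmetric row vector, so functionals correspond exactly to linear forms on $S$. Write $\mathbf 1$ for the all-ones vector and $e_i$ for the unit vectors, and put
$$e=e_h+e_{h+1},\qquad o=(e_{h+1}-e_h)/2.$$
Every functional vanishes on $o$.

Take $2h-1$ bits and flip each independently with probability $1/4$. Let $A$ be the $2h\times2h$ transition matrix of the number of ones. It is stochastic and commutes with reversal. If the bits are written as $\pm1$, their elementary symmetric polynomial of degree $r$ is an eigenvector with eigenvalue $2^{-r}$, and it lies in $S$ exactly when $r$ is even. So $A$ is invertible, and
$$\Lambda:=A^{-2}|_S\ \text{ is diagonalizable with eigenvalues }16^i,\quad 0\le i<h.\tag{3}$$

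A matrix is *totally positive* if all its minors are positive. We use two classical facts.

1. The transition matrix, at any positive time, of a finite irreducible continuous-time birth-and-death process is totally positive [9]. This applies to $A$: let each bit flip at rate 1 for time $(\ln 2)/2$.
2. A totally positive $r\times r$ matrix is a product of $r^2$ matrices, each of which agrees with the identity except for one positive entry on or next to the diagonal. The positions of these entries are fixed. Each entry is a quotient of two products of at most two specified minors ([10]; see also [11, Lemma 6 and Theorem 13]).

It follows that *every totally positive matrix $B$ with $B\mathbf 1=\mathbf 1$ is computed by at most $4h^2$ mixes.* Indeed, write $B=F_{4h^2}\cdots F_1$ as in the second fact, and let $d_i=F_i\cdots F_1\mathbf 1$, a positive vector. Each matrix $\operatorname{diag}(d_i)^{-1}F_i\operatorname{diag}(d_{i-1})$ is stochastic and has the zero pattern of $F_i$, so it is a mix or the identity. Their product is $B$.

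The entries of $A$ are multiples of $4^{1-2h}$, so its minors are at least $4^{-4h^2}$. Thus, for an absolute constant $c$, every matrix within $2^{-ch^2}$ of $A$ in each entry is totally positive.

**Lemma 3.** *There is $\epsilon_0=2^{-O(h^2)}$ with the following property. Let $\ell$ be a functional with $\ell\mathbf 1=0$, let $u\in S$, and suppose that all their entries are at most $\epsilon_0$ in absolute value.*

*(a) Some network of $O(h^2)$ mixes maps every $v\in S$ to a vector with gap $\ell Av$.*

*(b) If also $\ell e=\ell u=0$, some network of $O(h^2)$ mixes and one switch maps every $v\in S$ to*
$$A\big(Av+|\ell Av|\,(e+u)\big)\in S.$$
*Its switch receives a vector with gap $4\ell Av$.*

*Proof.* Define a functional by $\phi v=(v_h+v_{h+1}-v_1-v_{2h})/2$, so that $\phi\mathbf 1=0$ and $\phi e=1$. Let $C=I+u\phi$, whose inverse is $I-u\phi/(1+\phi u)$. Then $C$ fixes $\mathbf 1$, preserves $S$, and sends $e$ to $e+u$. Put
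$$B_0=(I+o\ell)A,\qquad B_1=(I+4o\ell)\,C^{-1}A,\qquad B_2=A\,C\,(I-2o\ell).$$
These matrices fix $\mathbf 1$ and lie within $O(h\epsilon_0)$ of $A$. For suitable $\epsilon_0$ they are therefore totally positive and computed by mixes. The matrix $B_0$ proves (a).

For (b), apply $B_1$, a switch, and $B_2$. Let $y=C^{-1}Av\in S$ and $x=\ell y$. Since $\ell u=0$, we have $x=\ell Av$. The central entries of $B_1v=y+4xo$ are $y_h-2x$ and $y_h+2x$. The switch changes them to $y_h+|x|-x$ and $y_h+|x|+x$, so it outputs
$$y+|x|e+2xo.$$
The value of $\ell$ on this vector is $x$. Hence $I-2o\ell$ removes the last term, and $C$ sends what remains to $Av+|x|(e+u)$. □

Now run such networks one after another, at times $t=1,2,\dots$, and write the vector after time $t$ as $A^{2t}z_t$. At time $t$ use $\ell=\ell_tA^{1-2t}$ and $u=A^{2t-1}u_t$. Then
$$z_t=z_{t-1}+|\ell_tz_{t-1}|\,(\kappa_t+u_t),\qquad\text{where }\ \kappa_t=A^{1-2t}e=\Lambda^{t-1}\kappa_1.\tag{4}$$
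We may choose any sufficiently small functional $\ell_t$ and vector $u_t\in S$ with
$$\ell_t\mathbf 1=\ell_t\kappa_t=\ell_tu_t=0.\tag{5}$$

Thus a step reads a linear form and writes its absolute value in a direction $u_t$ of our choice. The term in $\kappa_t$ is unavoidable, and its coefficient is never negative. Left alone, these terms would spread over all of $S$ and corrupt every later reading.

## 4 The Pebbling Procedure

Fix integers $m\ge2$ and $D\ge1$, and put
$$T=m^D,\qquad q=(m-1)D+3,\qquad h=2q,\qquad L=(2hm)^D.\tag{6}$$
We will compute $T$ folds in $L$ steps of the form (4).

A *schedule* declares each time $t\le L$ idle, or gives it a *label* $j_t\in\{1,\dots,T\}$, a *weight* $\omega_t>0$ and a *move* $\mu_t\in\{+1,0,-1\}$. The three moves put a pebble on index $j_t$, change nothing, and remove the pebble from $j_t$, respectively. Initially only index 0 has a pebble. A pebble on $j$ will mean that $f_j$ is stored. The *residue* of $j$ after time $t$ is
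$$R_j(t)=\sum_{\tau\le t,\ j_\tau=j}\omega_\tau\kappa_\tau .$$

The *slot* of $j\ge1$ is the position and value of its least significant nonzero digit in base $m$. Index 0 has a slot of its own. There are $q-1$ slots, and consecutive indices have different slots.

**Lemma 4.** *There is a schedule, using every label, with these properties.*

*(a) Just before each non-idle time $t$, index $j_t-1$ has a pebble. Pebbles are put only on vacant indices and removed only from occupied ones. At the end, $T$ has a pebble.*

*(b) No two pebbled indices ever share a slot.*

*(c) For each $t$, the vectors $R_1(t),\dots,R_T(t)$ take at most $q-2$ distinct values.*

Properties (a) and (b) come from Bennett's pebbling strategy [7]. We obtain (c) by adding weighted repetitions.

*Proof.* A *block of level $d$* is an interval $\{a+1,\dots,a+m^d\}$ in which $a$ is a multiple of $m^d$. A block of level $d+1$ splits into $m$ consecutive *children* of level $d$. The following procedure takes $L_d=(2hm)^d$ steps on a block of level $d$. Its positive factors $\alpha_{p\rho}$ depend on the level and are chosen below.

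**Procedure** *Call*$(J,\mu,\omega)$
Input: block $J$, move $\mu$, weight $\omega$

1. If $J=\{j\}$, take one step with label $j$, move $\mu$ and weight $\omega$, and return.
2. Otherwise let $J_1,\dots,J_m$ be the children, of level $d$. For each round $\rho=0,\dots,h-1$:
   - (a) Run *Call*$(J_p,\mu_{p\rho},\omega\alpha_{p\rho})$ for $p=1,\dots,m$. In the last round, reverse this order.
   - (b) Stay idle for $mL_d$ steps.

The moves are $\mu_{m0}=\mu$ and, for $p<m$, $\mu_{p0}=+1$ and $\mu_{p,h-1}=-1$. All other moves are 0. The schedule is *Call*$(\{1,\dots,T\},+1,1)$.

*Pebbles.* Suppose that a call starts with a pebble on the index preceding $J$, and with none in $J$ except possibly on its last index, where $\mu$ is legal. We claim that the call obeys the rules in (a), and that its net effect is to apply $\mu$ to that last index. This follows by induction on the level. Round 0 pebbles the ends of $J_1,\dots,J_{m-1}$ from left to right and applies $\mu$. These pebbles stay until the last round removes them from right to left. This proves (a).

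Between two steps, the unfinished calls form a chain of at most $D$ nested blocks. Apart from 0 and $T$, each pebbled index is the end of a child $J_p$, with $p<m$, of a block in this chain. If that child has level $d$, the index has slot $(d,p)$. This proves (b).

*Weights.* We choose the factors so that a level-$d$ call of weight $\omega$, begun after time $s$, adds the same vector $\omega\Lambda^sr_d$ to the residue of every index in its block. Here $r_d$ depends only on $d$. By (4), this holds at level 0 with $r_0=\kappa_1$.

Consider level $d+1$ and fix a child $J_p$. Relative to the start of the parent call, its call in round $\rho$ begins after $s_\rho=2\rho mL_d+s'_\rho$ steps, where $0\le s'_\rho<mL_d$. Put $Q=16^{mL_d}$ and $x_\rho=16^{s'_\rho}$, so that $1\le x_\rho\le Q/16$. We require
$$\sum_{\rho=0}^{h-1}\alpha_{p\rho}\,16^{\,is_\rho}=Q^{i^2}\qquad(0\le i<h).\tag{7}$$
Substituting $\alpha_{p\rho}=Q^{-\rho^2}x_\rho^{-\rho}\nu_\rho$ turns this into
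$$\sum_{\rho=0}^{h-1}Q^{-(i-\rho)^2}x_\rho^{\,i-\rho}\,\nu_\rho=1\qquad(0\le i<h).$$
The diagonal coefficients are 1, and the others are at most $16^{-|i-\rho|}$. The matrix is thus $I+E$ with $\|E\|_\infty\le2/15$. So the system has a unique solution, and $|\nu_\rho-1|\le2/13$. In particular, every $\alpha_{p\rho}$ is positive.

The right side of (7) does not involve $p$. By (3), the operator $\Theta=\sum_\rho\alpha_{p\rho}\Lambda^{s_\rho}$ is therefore the same for all children, and we may take $r_{d+1}=\Theta r_d$.

*Residues.* Between two steps, start with $\{1,\dots,T\}$ and split each block in the chain of unfinished calls into its children. This gives a partition into at most $(m-1)D+1=q-2$ blocks. Every earlier step with a label in one of these blocks belongs to a completed call on that block. So all indices of the block have the same residue, which proves (c). □

### 4.1 Registers

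By Lemma 4(c), the residues always leave half of $S$ unused. We store the pebbled values there.

**Lemma 5.** *Let $c_1,\dots,c_T$ be rational and let $F\ge1$ be an integer. There are a network on $2h$ entries, vectors $v',v''\in S$ and a number $\delta>0$ such that, for every $f_0\in[0,F]$, the input $v'+f_0v''$ lies in $[0,1]^{2h}$ and produces an output with gap $\delta^{T+1}(f_T-1)$. Moreover, for each $j$ there is a fixed switch that receives a vector whose gap is a fixed positive multiple of $f_{j-1}-c_j$.*

*Proof.* Use the schedule of Lemma 4. For $1\le t\le L+1$, let $\Gamma_t$ be the span of $\mathbf 1$, $\kappa_t$ and all the $R_j(t-1)$. Then $\dim\Gamma_t\le q$.

We first find $q$ vectors that are linearly independent modulo each $\Gamma_t$, using a construction of Gabizon and Raz [12]. Identify $S$ with $\mathbb R^h$ through its first $h$ coordinates, and let
$$b_a=\zeta\,(y^a,y^{2a},\dots,y^{ha})\qquad(1\le a\le q),$$
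where $\zeta>0$. A linear form $(P_1,\dots,P_h)$ corresponds to the polynomial $P(x)=\sum_iP_ix^i$, and its value on $b_a$ is $\zeta P(y^a)$.

The forms vanishing on $\Gamma_t$ make up a space of dimension at least $h-q=q$. This space therefore contains polynomials $P^{(1)},\dots,P^{(q)}$ of strictly increasing degrees. Expand $\det\big(P^{(r)}(y^a)\big)_{r,a}$ over permutations. By the rearrangement inequality, only the identity contributes the highest power of $y$. So the determinant is a nonzero polynomial of degree at most $hq^2$.

Choose a positive integer $y\le(L+1)hq^2+1$ that is a root of none of these $L+1$ determinants. Inverting the matrices gives functionals $\lambda_{t,a}$ that vanish on $\Gamma_t$, take the value 1 on $b_a$, and vanish on the other $b_{a'}$.

Assign one of the indices $a$ to each slot, writing $[j]$ for the one assigned to the slot of $j$. Denote the remaining index by $*$; its vector will hold the constant 1. Take $\zeta$ so small that
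$$\|b_a\|_\infty\le\epsilon_0\omega_t\quad\text{and}\quad(1+F)\|b_a\|_\infty\le\tfrac12$$
for all $a$ and all non-idle $t$. Put $v'=\frac12\mathbf 1+b_*$ and $v''=b_{[0]}$.

At an idle time let $\ell_t=0$ and $u_t=0$. At a time with label $j$ let
$$\ell_t=\omega_t\big(\delta\,\lambda_{t,[j-1]}-\delta^jc_j\,\lambda_{t,*}\big),\qquad u_t=\mu_t\,b_{[j]}/\omega_t .$$
Finally let $\ell_{L+1}=\delta\big(\lambda_{L+1,[T]}-\delta^T\lambda_{L+1,*}\big)$.

Condition (5) holds because $\mathbf 1,\kappa_t\in\Gamma_t$ and $[j]\notin\{[j-1],*\}$. Since $A$ is stochastic, $\|A^{2t-1}u_t\|_\infty\le\epsilon_0$. For $\delta\le1$, each entry of $\ell_tA^{1-2t}$ is bounded by $\delta$ times a quantity independent of $\delta$. Choose $\delta$ so that all these entries are at most $\epsilon_0$ in absolute value. Then Lemma 3 applies at every time.

We claim that, starting from $z_0=v'+f_0v''$,
$$z_t=\tfrac12\mathbf 1+b_*+\sum_{j\text{ pebbled after time }t}\delta^jf_j\,b_{[j]}+\sum_{j=1}^T\delta^jf_j\,R_j(t).\tag{8}$$
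This holds for $t=0$, and idle steps change nothing. Let time $t$ have label $j$. The functional $\ell_t$ annihilates $\mathbf 1$ and all the residues $R_i(t-1)$. By Lemma 4, index $j-1$ is pebbled and is alone in its slot. Hence
$$\ell_tz_{t-1}=\omega_t\delta^j(f_{j-1}-c_j).$$
By (2) and (4), the step adds $\delta^jf_j\,(\omega_t\kappa_t+\mu_tb_{[j]})$, which preserves (8). Its switch receives the gap $4\omega_t\delta^j(f_{j-1}-c_j)$.

After time $L$, apply Lemma 3(a) with $\ell=\ell_{L+1}A^{-2L-1}$. The output has gap $\ell_{L+1}z_L=\delta^{T+1}(f_T-1)$. □

### 4.2 Complexity Analysis

The network has $K=O(h^2L)$ operations. Let $M$ be $L$ plus the total bit length of $F$ and the $c_j$. The label and move of time $t$, and the $D$ factors of its weight, are determined by the digits of $t-1$ in base $2hm$. The systems (7) have coefficients of $O(h^2L)$ bits and do not depend on one another.

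The construction then consists of a constant number of stages:

1. Compute the weights, the vectors $\kappa_t$ and the residues.
2. Find $y$ by testing all candidates, and choose $\zeta$.
3. Compute the $\lambda_{t,a}$, and choose $\delta$.
4. Form the matrices of Lemma 3 and factor them into mixes.

The numbers $\zeta$ and $\delta$ can be powers of 2 read off from the bit lengths of earlier quantities. Each stage performs, in parallel, polynomially many iterated sums and products, determinants, and rank or linear-system computations over $\mathbb Q$. These are in NC [13], and they increase bit lengths only polynomially, even without reducing fractions.

So all numbers have $M^{O(1)}$ bits, and the network is built in time $(\log M)^{O(1)}$ on $M^{O(1)}$ processors. The same holds for its board when $\beta=M^{O(1)}$. The construction never computes any of $f_1,\dots,f_T$.

## 5 The Limits of Exact Patching

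**Theorem 1.** *Fix $\eta>0$. There is an NC reduction that maps a circuit and its input to a board with $n$ states and width $O(\log^{1+\eta}n)$ such that, for every $\gamma\in(0,1]$, the origin has a unique optimal action, which is east exactly when the circuit outputs 1. Hence, for each rational $\gamma$, deciding the optimal first move on such boards is P-complete under NC reductions.*

*If the reduction may use $G^{O(\log\log G)}$ processors and states for a circuit of $G$ gates, the width can be reduced to $O(\log n/\log\log n)$.*

*Proof.* Lemma 2 gives $N=6G$ folds. Take $m=\max(2,\lceil\log^\eta N\rceil)$ and $D=\lceil\log_mN\rceil$, and pad to $T=m^D$ folds by folding at 0. By (6),
$$h=O(\log^{1+\eta}N),\qquad\log L=D\log(2hm)=O(\log N).$$
Apply Lemma 5 with $F=f_0+1$. Since $f_T\in\{0,2\}$, the output gap is $\pm\delta^{T+1}$, and it is positive exactly when the circuit outputs 1.

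Simulate the network and its input by a list program, choosing $\beta=N^{O(1)}$ so that the error (1) is below $\delta^{T+1}/2$. Delete all but the two central entries and apply Lemma 1. The board has width $4h+1$ and $N\le n\le N^{O(1)}$ states, and by Section 4.2 it is built in NC. Membership in P follows from backward induction.

For the last statement take $m=2$. Then $h=O(D)$ and $\log L=\Theta(D\log D)$, where $D=\lceil\log_2N\rceil$. Since $L\le n\le L^{O(1)}$, we get $n=N^{O(\log\log N)}$ and $h=O(\log n/\log\log n)$. □

At logarithmic width, approximate patching takes polylogarithmic time on quasi-polynomially many processors (Section 2.1). By Theorem 1, an exact algorithm with these resources would give one for every problem in P. The next result needs no complexity assumption.

**Theorem 2.** *For every $D\ge1$ there is a board containing a square with $k=4D+12$ portals and $2^{O(k\log k)}$ states for which, at every $\gamma\in(0,1]$, each exact table has at least $2^{2^D}$ policies. For each fixed $\eta>0$ and infinitely many $n$, there is also a square with $n$ states and $O(\log^{1+\eta}n)$ portals that needs $2^{n^{\Omega(1)}}$ policies. Both bounds hold even if the policies need only be optimal from the origin.*

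*Proof.* Apply Lemma 5 with $c_j=2^{-j}$ and $F=1$. For a sign vector $\sigma\in\{\pm1\}^T$, define
$$f_T=2^{-T-1},\qquad f_{j-1}=2^{-j}+\sigma_jf_j.$$
By downward induction, $2^{-T-1}\le f_j\le2^{-j}-2^{-T-1}$. So $f_0\in[0,1]$, the sequence satisfies (2), and $f_{j-1}-c_j$ has sign $\sigma_j$ and magnitude at least $2^{-T-1}$.

On the input $v^\sigma=v'+f_0v''$, the switch that Lemma 5 associates with $j$ therefore receives a gap of sign $\sigma_j$ and magnitude at least $2^{-L^{O(1)}}$. Simulate the network by a list program. Take $\beta=L^{O(1)}$ large enough that all these signs survive, for all $\sigma$, and that no mixing probability is rounded to 0. End the program by deleting all but the two central entries.

Lay out this program as in Lemma 1, with its $2h$ input entries on layer $H$. From each of these states, continue by forced steps, alternately east and north, until the path leaves the square $[0,H]^2$, and end the path in a goal. The paths are disjoint, so the square has $2h$ portals.

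The value of each input state is an invertible affine function of the value of its own portal. So for each $\sigma$ some interface gives input state $i$ the value $\text{const}-v^\sigma_i$. The value of a state on layer $\tau\le H$ is then a constant depending on $\tau$, minus $\gamma^{H-\tau}$ times its list entry. At the choice state of the switch associated with $j$, the optimal action is therefore unique and is determined by $\sigma_j$.

The matrices $B_0,B_1,B_2$ have positive entries. Their rounded versions do too, since every mix keeps its zero pattern. Thus every policy reaches every choice state from the origin with positive probability. A policy that is optimal from the origin must act optimally at all of them, so no policy serves two different $\sigma$. An exact table has at least $2^T$ policies.

With $m=2$ we have $T=2^D$, $2h=4D+12$ and $n=L^{O(1)}=2^{O(D\log D)}$. With $m$ and $D$ as in the first part of the proof of Theorem 1, we have $T=n^{\Omega(1)}$ and $2h=O(\log^{1+\eta}n)$. □

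For comparison, Proposition 1 bounds the table of a deterministic square with $k$ portals and $2^{O(k\log k)}$ states by $2^{O(k^2\log k)}$.

## 6 Related Work

Papadimitriou and Tsitsiklis [3] proved that general MDPs are P-complete, and [14] extends the hardness to approximation. Closest to Theorem 1, Allender, Krebs and McKenzie [15] show that bounded-width $(\min,+)$ circuits are P-complete, and Balaji et al. [16] translate $(\max,+)$ programs into MDPs. We therefore claim no novelty for hardness at small width when transitions may cross. Lemma 2 is in the spirit of [15] and of the iterated mod problem [17], which also keep a computation in the digits of large numbers. None of these reductions is planar.

Boolean monotone circuits become easy in the plane [5, 6], and layered ones are easier still [18]. A list program is a layered planar monotone circuit over the reals. Theorem 1 shows that replacing the gates $\{\max,\min\}$ by $\{\max,\text{average}\}$ takes such circuits from NC to P-completeness.

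Interface tables appear in the planning literature as sets of macro-actions [19] and as policy caches [20], where they are built to a prescribed accuracy. Theorem 2 is a lower bound for exact caches. Exponentially many optimal solutions are familiar from parametric linear programming [21], and Kaul and Végh [22] recently proved an exponential lower bound for path-following interior point methods on general MDPs. For planar graphs, [23] shows that a parametric shortest path can change $n^{\Omega(\log n)}$ times when the edge lengths vary linearly. In Theorem 2 only the values of a few portals vary, along a single line, and the number of policies is $2^{n^{\Omega(1)}}$.

The factorization of totally positive matrices [10, 11], the pebbling strategy [7] and the register vectors [12] are borrowed. The new steps are the folding network of Lemma 3 and the merging of residues in Lemma 4.

## 7 Conclusions

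Few portals, unit steps and the absence of crossings do not make a stochastic metric MDP amenable to exact divide and conquer. Exact tables can be exponentially large, and the first move can depend on an arbitrary polynomial-time computation. The actions we compare differ in value by an exponentially small amount, as Section 2.1 leads one to expect on narrow boards, so our results do not limit approximation schemes. Two questions remain open: whether boards of constant width can be solved exactly in NC, and whether boards of unbounded width can be approximated in NC.
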